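# Limits of Training-Loss Lower Bounds on the MMSE for Class-Conditional Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welfert, Stromberg, Diaz and Sankar bound the minimum mean-squared error (MMSE) of a sensitive feature from below by the training loss of a hypothesis class, minus an approximation error and a deviation term. We determine how tight this bound can be for two Gaussian classes with different covariances in $\mathbb R^d$. When the MMSE is bounded away from zero, the approximation error of a single hidden layer ReLU network of width $k$ has order
$$k^{-4}\Big(\sum_{i\le k}|\lambda_i|^{2/5}\Big)^5+\sum_{i>k}\lambda_i^2,$$
where the $\lambda_i$ are the eigenvalues of the normalized covariance difference. The constants are dimension-free and the weights are unrestricted. We also find the exact order of overfitting at each width. With $n$ samples and the best width, the bound misses the MMSE by order $\min\{1,(d^2\log n/n)^{4/5}\}+n^{-1/2}$. Finally, no hypothesis class of any kind achieves a gap of smaller order than $\min\{1,d^2/n\}$.

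## I. Introduction

A lower bound on the MMSE of a sensitive feature $S$ given a noisy release $X^\sigma$ is a guarantee against every adversary. A data holder who does not know the joint distribution must obtain this guarantee from samples.

Welfert *et al.* [1] assign the task to a red team, which minimizes the training mean-squared error (MSE) over a class $\mathcal H$. If $\hat h$ is the minimizer, they show that
$$\mathrm{MMSE}(S|X^\sigma)\ge \mathrm{MSE}_{\rm train}(\hat h)-\epsilon_C-\epsilon_A. \tag{1}$$
Here $\epsilon_C$ is a deviation term and $\epsilon_A$ is the approximation error of $\mathcal H$. For class-conditional Gaussians, they bound $\epsilon_A$ from above for the logistic class and study single hidden layer networks experimentally. Widening the network reduces $\epsilon_A$, but overfitting makes (1) vacuous as $d$ grows. They leave tight, computable bounds from limited data as an open direction.

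We quantify this tradeoff and show that part of it cannot be removed by any choice of $\mathcal H$. Our contributions are as follows.

1. We determine the order of $\epsilon_A$ for every width and every pair of Gaussians whose MMSE is bounded away from zero (Theorem 1). This follows from the exact order of approximation of an arbitrary quadratic by shallow ReLU networks (Theorem 2).
2. The main tool is an inequality for hyperplane arrangements (Proposition 1). It shows that the costs of resolving different coordinates to different accuracies add up, however the neurons are oriented.
3. We determine the gap of (1) at each width, including its logarithmic factor (Theorem 3). A gap of $\varepsilon$ takes order $d^2\varepsilon^{-5/4}\log(d/\varepsilon)+\varepsilon^{-2}$ samples (Corollary 1).
4. We prove that every hypothesis class needs order $d^2/\varepsilon$ samples, and that one class attains the resulting gap up to a logarithm (Theorem 4).

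Statements are followed by short proofs or sketches. The appendix contains the full arguments.

### A. Related Work

Bounds of the form (1) were also studied by Diaz *et al.* [2], who control $\epsilon_A$ from above through Barron's constant. Müller *et al.* [3] prove limits on lower confidence bounds for the risk of a class. Their limits concern procedures valid for all distributions, whereas ours apply even when the data are known to be Gaussian.

The closest approximation result is due to Ghorbani *et al.* [4], who study quadratic targets and two Gaussian classes with *quadratic* activations. For positive semidefinite quadratic targets they obtain the tail term $\sum_{i>k}\lambda_i^2$, which vanishes once $k\ge d$.

For ReLU networks, Safran and Shamir [5] and Yarotsky [6] count linear pieces along a line. With one hidden layer, that argument gives order $\lambda_1^2/k^4$. For a flat spectrum and $k\ge d$, this is smaller than the true error by a factor $d^5$. Our upper bound uses the familiar coordinatewise construction (see [5], [7]) with an unequal allocation of neurons. The new part is the matching converse for every spectrum.

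Several ideas in the proofs come from elsewhere. The telescoping in Proposition 1 follows the converse for priority encoding [8]. Its monotonicity step is an algebraic form of the two-filter smoothing formula [9], and Gaussian rotations are used in the spirit of [10]. Fitting labels with thin slabs goes back to Baum [11], and a logarithmic factor is known for the VC dimension of shallow networks [12].

### B. Outline

Section II sets up the problem. Section III treats the approximation error and Section IV the gap. Section V gives examples, and Section VI concludes.

## II. Problem Setup

Let $S\sim\mathrm{Ber}(p)$ and $(X|S=i)\sim\mathcal N(\mu_i,\Sigma_i)$ in $\mathbb R^d$. The release is $X^\sigma=X+\sigma Z$, where $\sigma>0$ and $Z$ is an independent standard Gaussian vector. We call these *class-conditional Gaussian* (CCG) laws and abbreviate $\mathrm{MMSE}(S|X^\sigma)$ to $\mathrm{MMSE}$.

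The optimal predictor is $\eta=s\circ\theta$, where $s(t)=1/(1+e^{-t})$ and the log-odds $\theta$ is a quadratic polynomial. For a class $\mathcal H$ of $[0,1]$-valued functions and a law $P$, put
$$\epsilon_A(\mathcal H,P)=\inf_{h\in\mathcal H}\mathbb E\big(\eta(X^\sigma)-h(X^\sigma)\big)^2.$$

Let $\mathcal N_k$ consist of the functions $a_0+\sum_{j\le k}a_j(w_j^Tx-\beta_j)_+$ with arbitrary real parameters. The network class of [1] is $\mathcal H_k=\{s\circ f:f\in\mathcal N_k\}$.

Let $\lambda_1,\dots,\lambda_d\in(-1,1)$ be the eigenvalues of
$$(\Sigma_1-\Sigma_0)(\Sigma_0+\Sigma_1+2\sigma^2I)^{-1},$$
ordered by decreasing absolute value, with $\lambda_i=0$ for $i>d$. For any sequence ordered in this way, define
$$\Lambda_k=\sum_{i\le k}|\lambda_i|^{2/5},\qquad \Psi_k(\lambda)=\frac{\Lambda_k^5}{k^4}+\sum_{i>k}\lambda_i^2. \tag{2}$$

The term $\epsilon_A$ in (1) depends on the unknown law. If the red team knows only that $P$ belongs to a family $\mathcal G$, the smallest number it can substitute is $\bar\epsilon_A=\sup_{P\in\mathcal G}\epsilon_A(\mathcal H,P)$. Fix $\delta\in(0,1)$ and set
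$$L=\inf_{h\in\mathcal H}\mathrm{MSE}_{\rm train}(h)-\epsilon_n-\bar\epsilon_A,\qquad \epsilon_n=\sqrt{\frac{\log(1/\delta)}{2n}},$$
where the training set has $n$ i.i.d. samples. By [1, Thm. 1 and Prop. 1], $L\le\mathrm{MMSE}$ with probability at least $1-\delta$. We study
$$\mathrm{Gap}_n(\mathcal H,\mathcal G):=\sup_{P\in\mathcal G}\mathbb E_P[\mathrm{MMSE}-L]=\bar\epsilon_A+\sup_{P\in\mathcal G}O_n(\mathcal H,P)+\epsilon_n, \tag{3}$$
where $O_n(\mathcal H,P)=\mathrm{MMSE}-\mathbb E\inf_h\mathrm{MSE}_{\rm train}(h)$ measures overfitting. Averaging over leave-one-out samples shows that $O_n$ is nonincreasing in $n$.

Let $\mathcal G_d$ be the family of all CCG laws with $\mathrm{MMSE}\ge1/8$. A *null law* is a CCG law in which $S$ is uniform and independent of $X$, so that $\mathrm{MMSE}=1/4$.

**Notation:** The letters $c,C$ denote positive universal constants that may change between lines, and subscripts indicate further dependence. We write $\asymp$ for equality up to such constants. In statements about the gap, constants may also depend on $\delta$. Infima are assumed measurable.

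## III. Approximation Error for Single Hidden Layer Networks

**Theorem 1.** *For every CCG law $P$ with $\mathrm{MMSE}\ge\kappa>0$ and every $k\ge2$,*
$$c\,\kappa^6\,\Psi_k(\lambda)\le\epsilon_A(\mathcal H_k,P)\le C_\kappa\Psi_k(\lambda).$$
*For the logistic class, $\epsilon_A\asymp_\kappa\|\lambda\|_2^2$.*

*Proof sketch.* We work under the normalized geometric mean of the two class densities. This is a Gaussian, and after whitening, the quadratic part of $\theta$ has eigenvalues $\lambda_i$. We then apply the next theorem. See Appendix D.

**Theorem 2.** *Let $Y\sim\mathcal N(0,I_d)$ and $q(y)=y^TAy+b^Ty+b_0$, where $A\ne0$ is symmetric with eigenvalues $\lambda$. Every $f\in\mathcal N_k$ satisfies*
$$\exp\mathbb E\log\min\{\|\lambda\|_2^2,(q(Y)-f(Y))^2\}\ge c\,\Psi_k(\lambda). \tag{4}$$
*For $k\ge2$, moreover, $\inf_{f\in\mathcal N_k}\mathbb E(q(Y)-f(Y))^2\asymp\Psi_k(\lambda)$.*

*Proof sketch.* Spending about $m_i$ neurons on coordinate $i$ leaves error of order $\sum_i\lambda_i^2/m_i^4$, and optimizing gives (2). The converse combines the two propositions below. See Appendix C.

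**Remark 1.** A mean-square lower bound would not suffice for Theorem 1, because the sigmoid suppresses rare, large errors. This is why (4) bounds a truncated geometric mean.

In both propositions, $Y\sim\mathcal N(0,I_r)$, $z_j(y)=w_j^Ty-\beta_j$ with $\|w_j\|=1$, and
$$D(y)=\sum_{j=1}^k\frac{w_jw_j^T}{z_j(y)^2}.$$
This is the matrix of the Dikin ellipsoid from interior-point methods. It measures how far $y$ can move before some neuron changes state.

**Proposition 1.** *For all real $m_1,\dots,m_r\ge1$,*
$$\sum_{i=1}^r m_i\,\mathbb E\log\Big(m_i^2\big[(I+D(Y))^{-1}\big]_{ii}\Big)\ge-24\pi k.$$

*Proof sketch.* Along a Gaussian rotation, $D$ is dominated by a rational matrix function. We show that a log-determinant integral of this function, divided by its scale, is monotone in the scale. We can therefore remove the coordinates one at a time without accumulating constants. See Appendix A.

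**Proposition 2.** *Let $T_j=G_j/z_j(Y)$, where the $G_j$ are i.i.d. $\mathrm{Gamma}(4,1)$ variables independent of $Y$. Given $T$, the law of $Y$ is log-concave and every $z_j(Y)$ has a fixed sign. Its covariance $\Omega$ satisfies*
$$c\,\mathbb E[(I+D(Y))^{-1}|T]\preceq\Omega\preceq I.$$
*Every quadratic polynomial $e$ with quadratic part $y^TAy$, $A$ symmetric, satisfies*
$$\mathrm{Var}(e(Y)|T)\ge c\,\mathrm{tr}(A\Omega A\Omega).$$

*Proof sketch.* The conditional density vanishes to fourth order on the boundary of its cell. This permits integration by parts, with constants independent of the number of faces. See Appendix B.

## IV. Limits of the Training Bound

For $n\ge d$, write $\tau=(d/n)\log(en/d)$.

**Theorem 3.** *Let $n\ge d\ge3$ and $k\ge4$. If $\mathcal G\subseteq\mathcal G_d$ contains a null law, then*
$$\mathrm{Gap}_n(\mathcal H_k,\mathcal G)\asymp\sup_{P\in\mathcal G}\Psi_k(\lambda)+\min\{1,k\tau\}+n^{-1/2}.$$

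*Proof sketch.* By (3) and Theorem 1, it suffices to show that $\sup_PO_n\asymp\min\{1,k\tau\}$. The upper bound counts activation patterns. For the lower bound, we construct many nearly disjoint unions of thin slabs and show that one of them correlates with the random labels. See Appendix E.

**Corollary 1.** *For $n\ge d\ge3$,*
$$\inf_{k\ge4}\mathrm{Gap}_n(\mathcal H_k,\mathcal G_d)\asymp\min\Big\{1,\Big(\frac{d^2\log n}{n}\Big)^{4/5}\Big\}+n^{-1/2}.$$
*When $n\ge d^2\log n$, this order is attained at width $k\asymp d\,(n/(d^2\log n))^{1/5}$.*

*Proof.* By (8) and (9) below, $\|\lambda\|_2^2\le4\log2$ on $\mathcal G_d$. Hölder's inequality then gives $\Psi_k\le C\min\{1,(d/k)^4\}$.

By the same two formulas, an isotropic law with $p=1/2$, equal means and $\lambda_i=1/(2\sqrt d)$ belongs to $\mathcal G_d$. It has $\Psi_k=\frac14\min\{1,(d/k)^4\}$.

It remains to minimize $\min\{1,(d/k)^4\}+\min\{1,k\tau\}$. This has order one if $d\tau\ge1$, which includes all $n\le d^2$. Otherwise the two terms balance at $k=d(d\tau)^{-1/5}$, and $\log(en/d)\asymp\log n$. ∎

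The exponent $4/5$ is specific to the network class. The next result shows that the factor $d^2$ is common to all classes.

**Theorem 4.** *For every class $\mathcal H$ of $[0,1]$-valued functions and all $n,d\ge1$,*
$$\mathrm{Gap}_n(\mathcal H,\mathcal G_d)\ge c\big(\min\{1,d^2/n\}+n^{-1/2}\big).$$
*For $n\ge d^2$, the class of sigmoids of quadratic polynomials has gap at most $C\big((d^2/n)\log(en/d^2)+n^{-1/2}\big)$.*

*Proof sketch.* Draw data from a null law and condition on the sample covariance of one class. The expected training loss of each predictor is then close to its risk under the fitted Gaussian law. The class must approximate that law too, and its MMSE is below $1/4$ by order $d^2/n$. See Appendix F.

**Remark 2.** Better generalization bounds cannot make the validation bound of [1, Thm. 2] exceed the training bound. Let $R$ be the population risk of $\hat h$. The validation bound subtracts from $\mathrm{MSE}_{\rm val}$ upper bounds on $\mathrm{MSE}_{\rm val}-R$ and on $R-\mathrm{MSE}_{\rm train}$. Whenever these two bounds hold, what remains is at most $\mathrm{MSE}_{\rm train}$.

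## V. Illustration of Results

We evaluate the formulas in two settings, assuming throughout that the MMSE is bounded away from zero.

**Isotropic covariances:** In the class-conditional Gaussian experiments of [1], $\Sigma_i=\sigma_i^2I$. Theorem 1 gives
$$\epsilon_A(\mathcal H_k)\asymp d\Big(\frac{\sigma_1^2-\sigma_0^2}{\sigma_0^2+\sigma_1^2+2\sigma^2}\Big)^2\min\Big\{1,\frac{d^4}{k^4}\Big\}.$$
A network of width at most $d$ therefore improves on the logistic class by at most a constant factor. At any fixed width, the $\sigma^{-4}$ decay derived in [1] for the logistic class cannot be improved.

The proof of Corollary 1 applies unchanged to the isotropic subfamily of $\mathcal G_d$. On that subfamily, the class $s(a\|x\|^2+b^Tx+b_0)$ has no approximation error, and (10) bounds its gap by $C(\tau+n^{-1/2})$. A fixed small gap thus takes $O(d)$ samples with this class and order $d^2\log d$ samples with networks.

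**Decaying spectra:** If $|\lambda_i|\asymp i^{-a}$ and $2\le k\le d$, then, with constants depending on $a$,
$$\epsilon_A(\mathcal H_k)\asymp\begin{cases}k^{1-2a},&1/2<a<5/2,\\ k^{-4}\log^5k,&a=5/2,\\ k^{-4},&a>5/2.\end{cases}$$
At $a=5/2$, each dyadic block of coordinates on its own forces error only $k^{-4}$. The factor $\log^5k$ arises because the blocks compete for neurons, as Proposition 1 shows.

## VI. Concluding Remarks

For class-conditional Gaussians, we have determined both sides of the tradeoff observed in [1] up to constants. Changing the hypothesis class can improve the exponent $4/5$ to $1$, up to a logarithm, but cannot reduce the sample size below order $d^2$ when the covariances are unrestricted.

Our constants are not optimized and give no numerical predictions at the small dimensions used in [1]. The lower bound on overfitting in Theorem 3 uses large weights, while Theorem 4 also covers norm-constrained networks. Both theorems concern the bound (1) with a worst-case approximation error. They do not rule out procedures that estimate and remove the overfitting bias.

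## Appendix

### A. Proof of Proposition 1

**Lemma 1.** *Let $\Phi(x)=\sum_jv_jv_j^T/(x-b_j)^2$ be a finite sum with $v_j\in\mathbb R^r$ and $b_j\in\mathbb R$. Put*
$$J(t)=\int_{\mathbb R}\log\det(I+t^2\Phi(x))\,dx.$$
*Then $J(t)/t$ is nonincreasing on $(0,\infty)$ and is at most $2\pi\sum_j\|v_j\|$.*

*Proof.* The upper bound follows from the subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices and from $\int\log(1+a^2/x^2)\,dx=2\pi|a|$. For monotonicity, rescaling the $v_j$ reduces the claim to $J'(1)\le J(1)$.

Assume $\Phi\ne0$. Without changing $\Phi$, replace the vectors that share a pole by linearly independent ones. Let $V$ have columns $v_j$, and put $\Gamma=V^TV$ and $B=\mathrm{diag}(b_j)$. No eigenvector of $B$ lies in $\ker V$.

We use the standard existence theorem for the Riccati equation [13]: if no eigenvector of a complex matrix $F$ lies in $\ker V$, then $F^*Q+QF-Q^2+V^*V=0$ has a Hermitian solution $Q\succ0$. Taking $F=\mathrm iB$ gives
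$$Q^2+\mathrm i(BQ-QB)=\Gamma. \tag{5}$$
The matrix $K=B+\mathrm iQ$ has its spectrum in the open upper half-plane. By (5),
$$(x-B)^2+\Gamma=(x-K^*)(x-K).$$
We also have
$$\det(I+t^2\Phi(x))=\frac{\det((x-B)^2+t^2\Gamma)}{\det(x-B)^2}.$$
For $\mathrm{Im}\,\zeta>0$ and real $b$, the integral of $\log(|x-\zeta|^2/(x-b)^2)$ over $[-R,R]$ tends to $2\pi\,\mathrm{Im}\,\zeta$ as $R\to\infty$. Summing over the eigenvalues of $K$ gives $J(1)=2\pi\,\mathrm{tr}\,Q$. Differentiating under the integral gives
$$J'(1)=2\int\mathrm{tr}(\Gamma N(x))\,dx,\qquad N(x)=(x-K)^{-1}(x-K^*)^{-1}.$$

Write $Q=Q_1+\mathrm iQ_2$ with $Q_1,Q_2$ real, so that $Q_1=(Q+\bar Q)/2\succ0$. Since $\Gamma$ is real, (5) gives
$$Q_1Q_2+Q_2Q_1+BQ_1-Q_1B=0.$$
Hence $Q_1K-K^*Q_1=2\mathrm iQ_1^2$, or equivalently $KQ_1^{-1}-Q_1^{-1}K^*=2\mathrm iI$. It follows that
$$2\mathrm iN(x)=(x-K)^{-1}Q_1^{-1}-Q_1^{-1}(x-K^*)^{-1}.$$
The symmetric integrals of the two resolvents are $\mathrm i\pi I$ and $-\mathrm i\pi I$. Therefore $\int N=\pi Q_1^{-1}$.

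Convexity of the matrix inverse gives $Q_1^{-1}\preceq(Q^{-1}+\bar Q^{-1})/2$. By (5), $\mathrm{tr}(\Gamma Q^{-1})=\mathrm{tr}\,Q$, and conjugation gives the same value for $\mathrm{tr}(\Gamma\bar Q^{-1})$. Thus
$$J'(1)=2\pi\,\mathrm{tr}(\Gamma Q_1^{-1})\le2\pi\,\mathrm{tr}\,Q=J(1).\qquad∎$$

*Telescoping.* Relabel so that $m_1\ge\dots\ge m_r$, and put $t_i=1/m_i$. Let $\Phi_i$ be the principal submatrix of $\Phi$ on coordinates $i,\dots,r$. Let $J_i$ be its integral as in Lemma 1, with $J_{r+1}=0$. Define
$$E_i(x)=-\log[(I+t_i^2\Phi(x))^{-1}]_{ii}\ge0.$$
Passing to a principal submatrix of a positive definite matrix can only decrease the corresponding diagonal entries of its inverse. Cramer's rule therefore gives
$$J_i(t_i)-J_{i+1}(t_i)\ge\int E_i.$$
For $i<r$, Lemma 1 gives $m_iJ_{i+1}(t_i)\ge m_{i+1}J_{i+1}(t_{i+1})$. Multiplying the last display by $m_i$ and summing yields
$$\sum_im_i\int_{\mathbb R}E_i\le m_1J_1(t_1)\le2\pi\sum_j\|v_j\|. \tag{6}$$

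*Passing to Gaussian measure.* Let $Y'$ be an independent copy of $Y$. For every $x$, the vector
$$Y_x=\frac{(1-x^2)Y+2xY'}{1+x^2}$$
is standard Gaussian. The quadratic $p_j(x)=(1+x^2)z_j(Y_x)$ has discriminant $4\Delta_j$, where
$$\Delta_j=(w_j^TY)^2+(w_j^TY')^2-\beta_j^2.$$
Let $b_{j1},b_{j2}$ be the real parts of its roots. Then
$$|p_j(x)|\ge|\Delta_j|^{1/2}\min_l|x-b_{jl}|.$$
For real roots, this holds because the farther root is at least half their separation away from $x$. For complex roots $b\pm\mathrm iu$, it follows from $(x-b)^2+u^2\ge2|u||x-b|$.

Consequently, for $x\in[0,1]$,
$$D(Y_x)\preceq\Phi(x):=\sum_{j\le k}\sum_{l=1}^2\frac{4\,w_jw_j^T}{|\Delta_j|(x-b_{jl})^2}.$$
The $\chi_2^2$ density is at most $1/2$, so $\mathbb E|\Delta_j|^{-1/2}\le3$. For this $\Phi$, the right side of (6) therefore has expectation at most $24\pi k$.

Since $m_i\ge1$, we have $m_i^2(I+D(Y_x))^{-1}\succeq(I+t_i^2\Phi(x))^{-1}$ on $[0,1]$. Restrict the integrals in (6) to $[0,1]$ and take expectations. ∎

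### B. Proof of Proposition 2

We use three facts.

- Marginals of log-concave functions are log-concave (Prékopa; see [14]).
- Under a log-concave law, the $L^2$, $L^4$ and $L^6$ norms of an affine function agree up to universal constants (Borell; see [14]).
- A density $e^{-U}$ on a convex open set, with $U$ smooth and $\nabla^2U\succ0$, has covariance at most $\mathbb E(\nabla^2U)^{-1}$ (Brascamp–Lieb [15]).

By Bayes' rule, the conditional density given $T$ is
$$e^{-U(y)}\propto\exp\Big(-\frac{\|y\|^2}2-\sum_jT_jz_j(y)\Big)\prod_j\big(\mathrm{sign}(T_j)z_j(y)\big)_+^4.$$
It is log-concave, and $H:=\nabla^2U=I+4D$ on its support. All expectations in this subsection are under this law. Put
$$\bar H=I+4\sum_j\frac{w_jw_j^T}{\mathbb Ez_j^2}.$$

*Negative moments.* By Prékopa's theorem, $|z_j|$ has density proportional to $t^4$ times the density of a positive log-concave variable $\xi$. Thus $\mathbb Ez_j^{-4}=1/\mathbb E\xi^4$ and $\mathbb Ez_j^2=\mathbb E\xi^6/\mathbb E\xi^4\le C(\mathbb E\xi^4)^{1/2}$. Hence
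$$(\mathbb Ez_j^{-4})^{1/2}\le C/\mathbb Ez_j^2. \tag{7}$$
In particular, $\mathbb EH\preceq C\bar H$.

*Covariance.* The density has Gaussian decay and vanishes to fourth order on each face. The integrations by parts below therefore have no boundary terms.

Let $\bar y=\mathbb EY$. We have $\mathbb E[\nabla U(Y-\bar y)^T]=I$ and $\mathbb E[\nabla U\nabla U^T]=\mathbb EH$. Cauchy–Schwarz gives $\Omega\succeq(\mathbb EH)^{-1}$. Next,
$$v^TH^{-1}v=\min_{a\in\mathbb R^k}\Big\{\Big\|v-\sum_ja_jw_j\Big\|^2+\frac14\sum_ja_j^2z_j^2\Big\}$$
is concave in $(z_j^2)_j$, so $\mathbb EH^{-1}\preceq\bar H^{-1}$. Together with Brascamp–Lieb, this gives
$$c\bar H^{-1}\preceq\Omega\preceq\mathbb EH^{-1}\preceq\bar H^{-1}\preceq I.$$
Since $H\preceq4(I+D)$, the covariance claim follows.

*Variance.* Put $M=\Omega A$, $u(y)=M(y-\bar y)$ and $\psi=u^T\nabla U-\mathrm{tr}\,M$. Let $F=\mathrm{tr}(A\Omega A\Omega)$. Integration by parts gives $\mathbb E\psi=0$ and
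$$\mathbb E[e\psi]=\mathbb E[u^T\nabla e]=2F.$$
It also gives
$$\mathbb E\psi^2=\mathbb E[u^T\nabla\psi]=\mathbb E[u^THu]+\mathbb E[(Mu)^T\nabla U]=\mathbb E[u^THu]+F.$$
By Cauchy–Schwarz, Borell's inequality and (7),
$$\mathbb E\frac{(w_j^Tu)^2}{z_j^2}\le C\,\frac{\mathbb E(w_j^Tu)^2}{\mathbb Ez_j^2}.$$
Therefore
$$\mathbb E[u^THu]\le C\,\mathbb E[u^T\bar Hu]\le C\,\mathbb E[u^T\Omega^{-1}u]=CF.$$
For $F>0$, we conclude that $\mathrm{Var}(e)\ge(2F)^2/\mathbb E\psi^2\ge cF$. ∎

### C. Proof of Theorem 2

Rotate so that $A$ is diagonal, and put $e=q-f$.

The Carbery–Wright inequality [16] states that a nonzero polynomial $g$ of degree at most two satisfies $\mathbb P(g^2\le t\,\mathbb Eg^2)\le Ct^{1/4}$ under any log-concave law. Hence $\mathbb E\log\min\{1,g^2/\mathbb Eg^2\}\ge-C$. We use the following consequence.

(★) Suppose a law is log-concave, $e$ agrees with a quadratic polynomial on its support, and $0<v\le\min\{\mathbb Ee^2,\|\lambda\|_2^2\}$. Then $\mathbb E\log\min\{\|\lambda\|_2^2,e^2\}\ge\log v-C$.

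*The first term of $\Psi_k$.* For $i\le k$, let $m_i=2k|\lambda_i|^{2/5}/\Lambda_k$. These numbers sum to $2k$, and those below one contribute at most $k$. There is therefore a set $\mathcal I$ on which $m_i\ge1$, the $\lambda_i$ have a common sign, and $m:=\sum_{\mathcal I}m_i\ge k/2$.

Condition on the coordinates outside $\mathcal I$. In the restricted network, discard constant neurons and normalize the others. Then condition on the variable $T$ of Proposition 2. The network is now affine, so (★) applies with
$$v=c\sum_{i,l\in\mathcal I}\lambda_i\lambda_l\Omega_{il}^2\ge c\sum_{i\in\mathcal I}\lambda_i^2\Omega_{ii}^2=c\Big(\frac{\Lambda_k}{2k}\Big)^5\sum_{i\in\mathcal I}m_i(m_i^2\Omega_{ii})^2.$$
Here $v\le\|\lambda\|_2^2$ because $\Omega\preceq I$ and we may take $c\le1$.

Apply Jensen's inequality with weights $m_i/m$, and then to the conditional expectation in Proposition 2. Proposition 1 gives
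$$\mathbb E\log v\ge\log\Big(m\Big(\frac{\Lambda_k}{2k}\Big)^5\Big)-C-\frac{48\pi k}{m}\ge\log\frac{\Lambda_k^5}{k^4}-C.$$
Thus the left side of (4) is at least $c\Lambda_k^5/k^4$.

*The second term.* Condition instead on the projection of $Y$ onto the span of the $w_j$, which makes $f$ constant. Let $\Pi$ project onto the orthogonal complement. The conditional variance of $q$ is at least $2\|\Pi A\Pi\|_F^2$.

Since $A-\Pi A\Pi$ has rank at most $2k$, the Eckart–Young theorem gives $\|\Pi A\Pi\|_F^2\ge\sum_{i>2k}\lambda_i^2$. By (★), the left side of (4) is at least $c\sum_{i>2k}\lambda_i^2$. Finally,
$$\sum_{k<i\le2k}\lambda_i^2\le k\lambda_k^2\le\Lambda_k^5/k^4.$$
This proves (4).

*The construction.* For an integer $m\ge1$, let $\mathcal C_m=\{\pm j/(m-j):0\le j<m\}$ and
$$\phi_m(t)=\max_{a\in\mathcal C_m}(2at-a^2).$$
This is an affine function plus $2m-2$ ReLU units. Rounding $|t|/(1+|t|)$ down to a multiple of $1/m$ shows that
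$$t^2-\phi_m(t)=\mathrm{dist}(t,\mathcal C_m)^2\le(1+|t|)^4/m^2.$$

Now take $m_i=1+\lfloor(k-2)|\lambda_i|^{2/5}/(2\Lambda_k)\rfloor$ for $i\le k$, and $m_i=1$ otherwise. Replace each $y_i^2$ in $q$ by $\phi_{m_i}(y_i)$. The resulting $f$ lies in $\mathcal N_k$, with two units representing its affine part.

For $i\le k$ we have $m_i\ge k|\lambda_i|^{2/5}/(4\Lambda_k)$. Thus, under any product law with $\mathbb E(1+|Y_i|)^8\le R$ for all $i$,
$$\mathrm{Var}(q-f)\le R\sum_i\lambda_i^2/m_i^4\le256R\,\Psi_k(\lambda).$$
Adjusting the output bias removes the mean and completes the proof. ∎

### D. Proof of Theorem 1

Let $f_0,f_1$ be the class densities of $X^\sigma$, and put
$$\alpha=2\int\sqrt{p(1-p)f_0f_1}\le1.$$
Let $g$ be the Gaussian density proportional to $\sqrt{f_0f_1}$. The density of $X^\sigma$ is $\alpha g\cosh(\theta/2)$. Hence $\mathbb E_g\cosh(\theta/2)=1/\alpha$ and $\mathrm{MMSE}=\frac\alpha4\mathbb E_g\,\mathrm{sech}(\theta/2)$. Jensen's inequality gives
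$$\alpha^2/4\le\mathrm{MMSE}\le\alpha/4. \tag{8}$$

The hypothesis classes are invariant under invertible affine maps. We may therefore assume that $g$ is standard Gaussian and that both class precision matrices are diagonal. Their average is $I$, so they equal $I+\mathrm{diag}(\lambda)$ for class 0 and $I-\mathrm{diag}(\lambda)$ for class 1. Thus
$$\theta(y)=\sum_i\lambda_iy_i^2+b^Ty+b_0.$$
A Gaussian integral gives
$$\alpha\le2\sqrt{p(1-p)}\prod_i(1-\lambda_i^2)^{1/4}\le e^{-\|\lambda\|_2^2/4}, \tag{9}$$
with equality in the first step when the means agree. If $\lambda=0$, then $\theta$ is affine and the theorem is immediate, so assume $\lambda\ne0$.

*Lower bound.* Since $s'(t)\ge e^{-|t|}/4$,
$$(s(\theta)-s(f))^2\ge c\,e^{-2|\theta|}\,\frac{\min\{\|\lambda\|_2^2,(\theta-f)^2\}}{1+\|\lambda\|_2^2}.$$
We have $\exp(\mathbb E_g|\theta|/2)\le2/\alpha$, and (9) gives $1+\|\lambda\|_2^2\le4/\alpha$. The density of $X^\sigma$ is at least $\alpha g$. Jensen's inequality and (4) now give $\epsilon_A\ge c\alpha^6\Psi_k$. By (8), $\alpha\ge4\kappa$.

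*Upper bound.* Under either class, the coordinates are independent Gaussians with variances $1/(1\pm\lambda_i)$ and means $\mp b_i/(2(1\pm\lambda_i))$. These are bounded in terms of $\kappa$, because $1-\lambda_i^2\ge\alpha^4$ and $\|b\|^2\le\mathbb E_g\theta^2\le8/\alpha$.

The construction in Appendix C therefore gives $e=\theta-f$ with $\mathrm{Var}_0e+\mathrm{Var}_1e\le C_\kappa\Psi_k$. Choose the bias so that $\mathbb E_0e=0$. Integrating $(\mathbb E_1e)^2\le2e^2+2(e-\mathbb E_1e)^2$ against $\min(f_0,f_1)$ gives
$$(\mathbb E_1e)^2\int\min(f_0,f_1)\le C_\kappa\Psi_k.$$
The integral is at least the Bayes error probability, which is at least $\mathrm{MMSE}\ge\kappa$. Since $s$ is Lipschitz, $\epsilon_A\le C_\kappa\Psi_k$.

For the logistic class, note that it is contained in $\mathcal H_2$, that the construction for $k=2$ is affine, and that $\Psi_2\asymp\|\lambda\|_2^2$. ∎

### E. Proof of Theorem 3

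Write $Y_i$ for the released features in the training set.

**Upper bound on overfitting.** Let $\mathcal H=s\circ\mathcal F$. Suppose that, on any sample, the vectors $(f(Y_i))_{i\le n}$ with $f\in\mathcal F$ lie in at most $N$ linear spaces of dimension at most $W\le n$. We claim that
$$O_n(\mathcal H,P)\le C\,\frac{\log N+W\log(en/W)}n. \tag{10}$$

Round the predictions down to multiples of $1/l$, where $l=\lceil n/W\rceil$. This changes each loss by at most $2W/n$. Sauer's lemma, applied to at most $nl$ threshold comparisons, bounds the number of rounded vectors by $N(enl/W)^W$.

For one such vector $h$, put $u_i=h_i-\eta(Y_i)$ and $\xi_i=S_i-\eta(Y_i)$. Its total loss is smaller than that of $\eta$ by $\sum_i(2\xi_iu_i-u_i^2)$. Conditionally on the features, Hoeffding's lemma gives
$$\mathbb E\exp\Big(2\sum_i(2\xi_iu_i-u_i^2)\Big)\le1.$$
The expected maximal improvement is thus at most half the logarithm of the number of vectors. This proves (10).

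For $\mathcal H_k$, fixing the activation patterns leaves a linear space of dimension at most $W=k(d+1)+1$. There are at most $(en/(d+1))^{k(d+1)}$ patterns. So $O_n\le Ck\tau$ when $W\le n$. The bound $O_n\le1/4$ covers the remaining case.

**Lower bound on overfitting.** Take a null law and whiten it, so that $Y_i\sim\gamma=\mathcal N(0,I_d)$. The signs $\zeta_i=2S_i-1$ are uniform and independent of the features.

Let $\rho_0$ be a small universal constant, fixed at the end. By monotonicity in $n$, we may assume that $n/d$ exceeds a large constant depending on $\rho_0$. Put
$$\omega=\frac dn\log\frac nd\le\rho_0,\qquad l=\min\{\lfloor k/4\rfloor,\lfloor\rho_0/\omega\rfloor\},\qquad\rho=l\omega.$$
Then $\rho\le\rho_0$ and $\rho\asymp\min\{1,k\tau\}$. We show that $O_n\ge c\rho$.

*Step 1: slabs.* For $a$ in the unit ball of $\mathbb R^{d-1}$, let $B_a$ be the closed symmetric slab with normal $(1,a)$ and Gaussian measure $\omega$. The sine of the angle between two such normals is at least $\|a-a'\|/2$. Hence
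$$\gamma(B_a\cap B_{a'})\le C\omega^2/\|a-a'\|. \tag{11}$$

Put $\varrho=l^{-1/(d-1)}/2$. By a volume argument, the ball of radius $1/2$ contains $\varrho$-separated points $a_1,\dots,a_l$. The number of other points within distance $t$ of $a_j$ is at most
$$\min\{l,(3t/\varrho)^{d-1}\}\le l\min\{1,36t^2\},$$
where we used $d\ge3$. Integrating against $dt/t^2$ gives
$$\sum_{j'\ne j}\|a_j-a_{j'}\|^{-1}\le12l. \tag{12}$$

In the ball of radius $\varrho/4$ around each $a_j$, choose $N$ points separated by $\omega^{7/8}/8$. We can take
$$N\ge\omega^{-7(d-1)/8}/l\ge\omega^{-d/4}.$$
A word $v\in[N]^l$ selects one slab from each of these clusters. Let $F_v$ be the sum of their indicators, and put $U_v=\{F_v=1\}$. By (11) and (12),
$$\gamma(U_v)\le\rho,\qquad\gamma(F_v\ge2)\le C\rho^2.$$

Suppose $v$ and $v'$ differ in at least $l/2$ positions. At each such position, remove from the slab of $v$ all other slabs of either word. The remaining sets are disjoint, so
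$$\gamma(U_v\setminus U_{v'})\ge\frac l2\big(\omega-C\omega^{9/8}-Cl\omega^2\big)\ge\rho/4.$$

*Step 2: a separated family.* The Gilbert–Varshamov bound gives at least $(\sqrt N/2)^l\ge N^{l/4}\ge e^{n\rho/32}$ words at pairwise distance at least $l/2$. Here we used $\log(1/\omega)\ge\frac12\log(n/d)$. Keep a subset $\mathcal V$ with
$$n\rho/128\le\log|\mathcal V|\le n\rho/100.$$
By Chernoff's bound, a given set $U_v\setminus U_{v'}$ contains fewer than $n\rho/8$ sample points with probability at most $e^{-n\rho/32}$. With probability at least $1/2$, this happens for no pair of distinct words in $\mathcal V$.

Talagrand's minoration [17, Thm. 2.7] states that $M\ge2$ vectors $t\in[-1,1]^n$ at pairwise Euclidean distance at least $a$ satisfy
$$\mathbb E\max_t\sum_i\zeta_it_i\ge c\min\{a\sqrt{\log M},a^2\}.$$
Applying it conditionally on the features gives
$$\mathbb E\max_{v\in\mathcal V}\sum_i\zeta_i\mathbf 1_{U_v}(Y_i)\ge c_1n\rho,$$
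where $c_1\in(0,1]$ does not depend on $\rho_0$.

For $|\mathcal V|$ binomial counts with $n$ trials and success probabilities at most $u$, the expected maximum is at most $(\log|\mathcal V|+nu(e^t-1))/t$ for every $t>0$. Taking $t=1$ and $t=\log(1/\rho)$ gives, respectively,
$$\mathbb E\max_v\#\{i:Y_i\in U_v\}\le2n\rho,\qquad\mathbb E\max_v\#\{i:F_v(Y_i)\ge2\}\le\frac{Cn\rho}{\log(1/\rho)}.$$

*Step 3: networks.* On a finite sample, a slab indicator agrees with a steep trapezoid made of four ReLU units. Choose $a$ with $s(a)=1/2+c_1/4$. Then $h_v=s(aF_v)$ agrees on the sample with a member of $\mathcal H_k$.

With $u_i=h_v(Y_i)-1/2$, we have
$$n\big(1/4-\mathrm{MSE}_{\rm train}(h_v)\big)=\sum_i(\zeta_iu_i-u_i^2).$$
Each point with $F_v\ge2$ contributes at least $-1$. Step 2 therefore gives
$$O_n\ge\rho\Big(\frac{c_1^2}4-\frac{c_1^2}8-\frac C{\log(1/\rho)}\Big)\ge c\rho$$
once $\rho_0$ is small enough. Together with (3) and Theorem 1, this proves the theorem. ∎

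### F. Proof of Theorem 4

For sigmoids of quadratics, $\bar\epsilon_A=0$. The upper bound follows from (10) with $N=1$ and $W=(d+1)(d+2)/2$, or from $O_n\le1/4$ if $W>n$.

For the lower bound, let $P_0$ be the null law with $X\sim\mathcal N(0,3\sigma^2I)$, and put $Y_i=X_i^\sigma/(2\sigma)$. Define
$$b_n=\bar\epsilon_A+O_n(\mathcal H,P_0).$$
This is nonincreasing in $n$. It is nonnegative because the expected minimum training loss is at most the minimum risk. By (3), the gap is at least $b_n+\epsilon_n$.

It suffices to show that $b_n\ge cd^2/n$ for $d\ge d_0$ and $n\ge C_0d^2$, where $d_0,C_0$ are large constants. Monotonicity then handles smaller $n$, and $\epsilon_n$ handles $d<d_0$.

Let $n_1$ be the number of labels equal to one, and put
$$\hat\Sigma=\frac1{n_1}\sum_{i:S_i=1}Y_iY_i^T,\qquad\Delta=\|\hat\Sigma-I\|_F.$$
Let $\mathcal E$ be the event that $|n_1/n-1/2|\le1/10$ and $\Delta\le1/2$.

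Given labels satisfying the first condition, $\mathbb E\Delta^2=d(d+1)/n_1\asymp d^2/n$. Also $\mathbb E\Delta^4\le C(d^2/n)^2$ by Gaussian hypercontractivity, since $\Delta^2$ is a nonnegative polynomial of degree four. Hoeffding's and Markov's inequalities, together with $\Delta^2\mathbf 1_{\Delta>1/2}\le4\Delta^4$, give
$$\mathbb P(\mathcal E^c)\le C(d^2/n)^2,\qquad\mathbb E[\Delta^2\mathbf 1_{\mathcal E}]\ge cd^2/n. \tag{13}$$

On $\mathcal E$, let $\hat P$ be the law with $p=n_1/n$ under which $Y$ is $\mathcal N(0,I)$ in class 0 and $\mathcal N(0,\hat\Sigma)$ in class 1. This is a CCG law because $4\sigma^2\hat\Sigma\succ\sigma^2I$.

Its eigenvalues are $\lambda_i=(\nu_i-1)/(\nu_i+1)$, where $\nu_i\in[1/2,3/2]$ are the eigenvalues of $\hat\Sigma$. Thus $4\Delta^2/25\le\|\lambda\|_2^2\le1/9$. By (8) and (9),
$$\frac18\le\mathrm{MMSE}(\hat P)\le\frac14-\frac{\Delta^2}{200}.$$
In particular, $\hat P\in\mathcal G_d$.

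Condition on the labels and on $\hat\Sigma$. The class 0 samples remain standard Gaussian. By orthogonal invariance of the data matrix, each class 1 sample has the law of $\hat\Sigma^{1/2}\xi$, where $\xi$ consists of the first $d$ coordinates of a uniform point on the sphere of radius $\sqrt{n_1}$ in $\mathbb R^{n_1}$.

Diaconis and Freedman [18] show that, for $d\le n_1-4$, the total variation distance between $\xi$ and $\mathcal N(0,I_d)$ is at most $2(d+3)/(n_1-d-3)$. So the conditional expected training loss of each $h$ is at most its risk under $\hat P$ plus $Cd/n$. On $\mathcal E$, it follows that
$$\mathbb E\Big[\inf_h\mathrm{MSE}_{\rm train}(h)\,\Big|\,(S_i)_i,\hat\Sigma\Big]\le\frac14-\frac{\Delta^2}{200}+\bar\epsilon_A+\frac{Cd}n.$$
Outside $\mathcal E$, the training loss is at most one. Using (13),
$$b_n\ge c\,\frac{d^2}n-C\,\frac dn-C\Big(\frac{d^2}n\Big)^2\ge c'\,\frac{d^2}n$$
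when $d_0$ and $C_0$ are large enough. ∎
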